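\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\U}{\mathcal U_n}
\newcommand{\W}{\mathcal W}
\newcommand{\tS}{\widetilde{\bm S}}
\newcommand{\tZ}{\widetilde{\bm Z}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Gaussian Approximation and Bootstrap for the $k$-th Largest Coordinate at Every Rank}
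\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian approximation to the $k$th largest coordinate of a normalized sum of $n$ independent vectors in $\R^d$ can fail when $k\gg n$, even for independent coordinates. We show that a small random correction of each coordinate removes all restrictions on $k$. The corrected coordinate is drawn from a U-statistic estimate of a normal density. For sub-exponential data whose linear forms have comparable second and third moments, every order statistic of the corrected vector, from the maximum to the median and beyond, has a Gaussian approximation with error $n^{-1/6}$ times a power of $\log(nd)$. The covariance is arbitrary and the data may be discrete. A wild bootstrap attains the level and the power of the corresponding Gaussian test with known covariance, uniformly in $1\le k\le d$. Under a bounded spectrum the approximation rate becomes $n^{-1/2}$ and covers general additive statistics. If the moment comparison is dropped, no procedure has such an approximation. The main tool is a dimension-free Berry--Esseen bound for polynomial U-statistics, with a sharp exponent $1/6$ that does not depend on the degree.
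\end{abstract}

\section{Introduction}

The maximum of a normalized sum of $n$ independent random vectors can be calibrated by a Gaussian law, or by the bootstrap, in dimensions $d$ far larger than $n$ \citep{CCK2013,CCK2017}. Nearly parametric rates are now available for general covariance matrices \citep{CCKK2026,LM2026}, and \citet{Koike2026} obtained second-order expansions under Stein-kernel conditions.

Much less is known as one moves down the ranking. For the $k$th largest coordinate, \citet{Ding2025} proved bounds of order $k^2\{\log^5(dn)/n\}^{1/4}$, which require $k=o(n^{1/8})$. \citet{SongFeng2026} used exceedance counts to derive Edgeworth and coverage expansions for fixed $k$. Their expansions isolate two sources of error: skewness, and the dependence between the statistic and its bootstrap critical value. Related invariance principles on the Boolean cube appear in \citet{Qin2026}.

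None of these results reaches the median of a million test statistics computed from a thousand observations, and there is a real obstacle. With independent coordinates, the number of exceedances of the relevant threshold fluctuates on the scale $\sqrt k$. Skewness moves its mean by about $k/\sqrt n$, up to logarithms. When $k\gg n$, the first correction term of \citet{SongFeng2026} is thus larger than the fluctuation being approximated. Higher-order terms become equally serious at higher powers of $n$.

We prove that all these terms can be removed at once. Each coordinate is replaced by a random draw from an explicit density, which is computed from that coordinate's data and concentrates near its observed value. After this correction, the Gaussian approximation and a wild bootstrap are valid uniformly over $1\le k\le d$. The Gaussian target keeps the original mean and off-diagonal covariances, and only its variances are slightly inflated. In particular, the fine resolution of central order statistics is retained.

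The construction draws on several earlier ideas. Deleting diagonal terms is the classical way to calibrate sums of squares and higher powers when $d\gg n$ \citep{BS1996,ChenQin2010,He2021}. Unbiased estimation of polynomial approximations is standard in functional estimation \citep{CaiLow2011}. Sampling from an almost nonnegative signed kernel is used in reductions between known parametric models \citep{BBH2018,LBP2024}. Here the law of the data is unknown and the coordinates are dependent, so correcting the marginals does not by itself give a joint approximation.

The joint approximation rests on an invariance principle for U-statistics of degree at least $\log(nd)$. For fixed kernels, Gaussian chaos limits go back to \citet{RV1980}. The general quantitative bounds of \citet{MOO2010} and \citet{HAO2024} deteriorate with the degree $D$; the latter is of order $n^{-1/(6D+2)}$ at best, which is too weak here. We obtain $D^{3/2}n^{-1/6}$ under a moment comparison for linear forms. The idea of measuring a polynomial against its own derivatives comes from work on pseudorandom generators \citep{Kane2011,Kane2013,OST2020,KM2021}, where the summands match many Gaussian moments. Our summands match only two. We obtain the sharp exponent by running Lindeberg's argument on the unit sphere of a space of polynomials, where the replacement error bounds itself.

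Section~\ref{sec:main} states the results and Section~\ref{sec:con} discusses their limits. The proofs are in Appendices~\ref{app:main} and~\ref{app:spec}.

\medskip
\noindent\textbf{Notation.}
Put $[d]=\{1,\dots,d\}$, $(n)_r=n(n-1)\cdots(n-r+1)$ and $L=\log(end)$. The $k$th largest coordinate of $\bm z$ is $\bm z_{[k]}$. The $N(0,s^2)$ density is $\phi_s$, and $\Phi$ is the standard normal distribution function. For a tensor, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms. We write $\|Y\|_{\psi_1}=\inf\{c>0:\E e^{|Y|/c}\le2\}$. Conditioning on the data is indicated by $\Prob^*$ and $\E^*$.

\section{Main Results}\label{sec:main}

\subsection{Gaussian approximation at every rank}

Let $\bm X_1,\dots,\bm X_n$, $n\ge2$, be i.i.d.\ vectors in $\R^d$ with mean $\bm\mu$, covariance $\Sig$ and variances $\sigma_j^2=\Sigma_{jj}>0$. Set
\[
 \bm S_n=\frac1{\sqrt n}\sum_{i=1}^n\bm X_i,\qquad
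 \bm\theta=\sqrt n\,\bm\mu,\qquad \bm Z\sim N(\bm\theta,\Sig).
\]

\begin{assumption}\label{ass:data}
There are constants $B,K\ge1$ such that
\begin{enumerate}[label=(\roman*)]
\item $\|X_{1j}-\mu_j\|_{\psi_1}\le B\sigma_j$ for every $j\in[d]$;
\item $\E|\bm v^\top(\bm X_1-\bm\mu)|^3\le K^3(\bm v^\top\Sig\bm v)^{3/2}$ for every $\bm v\in\R^d$.
\end{enumerate}
\end{assumption}

\begin{remark}
Both parts hold with absolute constants for log-concave laws. They also hold for every affine image of a vector with independent, standardized, uniformly sub-exponential components, discrete or not. The matrix $\Sig$ may be singular and may contain strong factors. No Stein kernel or Cram\'er condition is needed.
\end{remark}

\begin{assumption}\label{ass:scale}
Deterministic scales $s_j>\sigma_j$ and a bandwidth $h\in(0,1]$ are given, and $b_j:=(s_j^2-\sigma_j^2)^{1/2}$ satisfies $h\sigma_j\le b_j\le\sigma_j$ for every $j$.
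\end{assumption}

\begin{remark}\label{rem:pilot}
The variances need not be known. Let $h\le1/2$, and compute sample variances $\hat\sigma_j^2$ from $\lceil C_BL^2/h^4\rceil$ separate observations. By Bernstein's inequality for squares of sub-exponential variables, $\max_j|\hat\sigma_j^2/\sigma_j^2-1|\le h^2/2$ with probability at least $1-1/n$. On this event $s_j^2=(1+2h^2)\hat\sigma_j^2$ gives $h\sigma_j\le b_j\le\sqrt3\,h\sigma_j$, and the results apply conditionally. The pilot sample has size $O(n^{2/9})$ whenever the bounds below are nontrivial.
\end{remark}

Let $D=\lceil AL/h^2\rceil$, where $A$ is fixed and exceeds a sufficiently large absolute constant. Define
\begin{equation}\label{eq:kernel}
 U_{j,r}(t)=\binom nr^{-1}\sum_{\substack{I\subset[n]\\|I|=r}}\prod_{i\in I}(\sqrt nX_{ij}-t),
 \qquad
 \kappa_j(t)=\sum_{r=0}^{D}\frac{\phi_{s_j}^{(r)}(0)}{r!}\,U_{j,r}(t),
\end{equation}
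with $U_{j,r}=0$ for $r>n$. Since $\E U_{j,r}(t)=(\theta_j-t)^r$ under every law, $\kappa_j(t)$ is unbiased for a Taylor approximation of the $N(\theta_j,s_j^2)$ density at $t$.

Given the data, draw $\widetilde S_{n,1},\dots,\widetilde S_{n,d}$ independently, with densities proportional to
\begin{equation}\label{eq:draw}
 \max\{\kappa_j(t),0\}\,\ind\{|t-S_{n,j}|\le5s_j\sqrt L\}.
\end{equation}
If this function has integral zero, put $\widetilde S_{n,j}=S_{n,j}$. We call $\tS_n$ the \emph{corrected vector}. Its Gaussian counterpart and the error scale are
\[
 \tZ\sim N\bigl(\bm\theta,\ \Sig+\operatorname{diag}(b_1^2,\dots,b_d^2)\bigr),
 \qquad
 \Delta_n=\frac{L^{5/2}}{h^3n^{1/6}}.
\]
For a collection $\bm E=(E_1,\dots,E_d)$ of Borel subsets of $\R$, let $N_{\bm E}(\bm z)=\sum_{j=1}^d\ind\{z_j\in E_j\}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:scale},
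\begin{equation}\label{eq:main}
 \max_{1\le k\le d}\ \sup_{\bm E}\,
 \bigl|\Prob\{N_{\bm E}(\tS_n)\ge k\}-\Prob\{N_{\bm E}(\tZ)\ge k\}\bigr|\le C\Delta_n .
\end{equation}
In particular,
\[
 \max_{1\le k\le d}\ \sup_{t\in\R}\,
 \bigl|\Prob(\tS_{n,[k]}\le t)-\Prob(\tZ_{[k]}\le t)\bigr|\le C\Delta_n .
\]
If $\Delta_n\le c$, then with probability at least $1-C/n$,
\begin{equation}\label{eq:close}
 |\widetilde S_{n,j}-S_{n,j}|\le3b_j\sqrt L\qquad\text{for every }j\in[d].
\end{equation}
The constants $c,C$ depend only on $A,B,K$.
\end{theorem}

The rank does not appear in the bound. For fixed $h$, the error tends to zero when $\log d=o(n^{1/15})$. For $h=1/L$ and the scales of Remark~\ref{rem:pilot}, the error is $O(L^{11/2}n^{-1/6})$. With that choice, every coordinate moves by $O(L^{-1/2})$ standard deviations, and the variances are inflated by a factor $1+O(L^{-2})$.

The next result shows that neither the correction nor Assumption~\ref{ass:data}(ii) can be omitted.

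\begin{proposition}\label{prop:neg}
Let $n\to\infty$ and $d/n\to\infty$, with $d$ odd and $k=(d+1)/2$.
\begin{enumerate}[label=(\roman*)]
\item Let the $X_{ij}$ be independent centered standard exponential variables, let $\bm G\sim N(\bm0,\mathbf I_d)$ be independent of them, and let $0\le b\le1$. Then $\Prob\{(\bm S_n+b\bm G)_{[k]}\le0\}\to1$, whereas $\Prob\{(\bm Z+b\bm G)_{[k]}\le0\}=1/2$.
\item Let $\widehat T$ be any statistic, possibly randomized, and take $s_j^2=2$ and $h=1/2$. There is a law with $\Sig\succeq\mathbf I_d$ that satisfies Assumption~\ref{ass:data}(i), with an absolute $B$, and Assumption~\ref{ass:scale}, for which
\[
 |\Prob(\widehat T\le0)-\Prob(\tZ_{[k]}\le0)|\ge1/4-o(1).
\]
\end{enumerate}
\end{proposition}

Part (i) also shows that Theorem~\ref{thm:main} is not an effect of smoothing. Adding Gaussian noise of the same size as the correction does not restore the approximation.

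\subsection{Wild bootstrap}

Put $\bm Y_i=(\bm X_{2i}-\bm X_{2i-1})/\sqrt2$ for $i\le m=\lfloor n/2\rfloor$. These differences are exactly centered, whatever $\bm\mu$ may be. Let $w_1,\dots,w_m$ be independent random signs, independent of the data. Let $\tS^*$ be the corrected vector of the sample $w_1\bm Y_1,\dots,w_m\bm Y_m$, computed with the same $s_j$ and $h$ and with $m$ in place of $n$.

Let $T_k(\bm z)$ be the $k$th largest of the numbers $z_j/s_j$, or alternatively of the numbers $|z_j|/s_j$. Let $\hat c_{1-\alpha,k}$ be the $(1-\alpha)$-quantile of $T_k(\tS^*)$ under $\Prob^*$, and let $c^G_{1-\alpha,k}$ be that of $T_k(\tZ-\bm\theta)$. The Gaussian test of $\bm\theta=\bm\theta_0$ with known covariance has power
\[
 \beta_k(\alpha)=\Prob\{T_k(\tZ-\bm\theta_0)>c^G_{1-\alpha,k}\}.
\]
Set $\beta_k(\alpha)=0$ for $\alpha\le0$ and $\beta_k(\alpha)=1$ for $\alpha\ge1$.

\begin{theorem}\label{thm:boot}
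Under Assumptions~\ref{ass:data} and~\ref{ass:scale}, for every $k\in[d]$ and every $\bm E$,
\begin{equation}\label{eq:boot}
 \bigl\|\Prob^*\{N_{\bm E}(\tS^*)\ge k\}-\Prob\{N_{\bm E}(\tZ-\bm\theta)\ge k\}\bigr\|_{L^{3/2}}\le C\Delta_n .
\end{equation}
Put $\delta_n=\Delta_n^{3/5}$. For all $k\in[d]$, $\alpha\in(0,1)$ and $\bm\theta_0\in\R^d$,
\begin{equation}\label{eq:power}
 \beta_k(\alpha-\delta_n)-C\delta_n
 \le\Prob\{T_k(\tS_n-\bm\theta_0)>\hat c_{1-\alpha,k}\}
 \le\beta_k(\alpha+\delta_n)+C\delta_n .
\end{equation}
In particular,
\[
 \max_{1\le k\le d}\ \sup_{0<\alpha<1}
 \bigl|\Prob\{T_k(\tS_n-\bm\theta)>\hat c_{1-\alpha,k}\}-\alpha\bigr|\le C\delta_n .
\]
The constant depends only on $A,B,K$.
\end{theorem}

In the two-sided case, the intervals $n^{-1/2}(\widetilde S_{n,j}\pm s_j\hat c_{1-\alpha,k})$ therefore miss $k$ or more of the means with probability $\alpha+O(\delta_n)$, for any $k$. To illustrate \eqref{eq:power}, take the one-sided median test with $\Sig=\mathbf I_d$, $s_j^2=1+h^2$, $\bm\theta_0=\bm0$ and $\bm\mu=a(nd)^{-1/2}\mathbf1_d$. If $d\to\infty$, $h\to0$ and $\Delta_n\to0$, its power tends to $\Phi\{a\sqrt{2/\pi}-\Phi^{-1}(1-\alpha)\}$. This is the limiting power of the median test for exactly Gaussian data, and it is attained when $d$ is any power of $n$.

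\subsection{A bounded-spectrum refinement}

Bounded spectrum is the condition under which \citet{SongFeng2026} control their dependence correction. Here it improves the rate and enlarges the class of statistics.

\begin{theorem}\label{thm:spec}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:scale} hold and the correlation matrix of $\bm X_1$ has largest eigenvalue at most $\bar\lambda$. For all measurable $f_j:\R\to\mathbb C$ with $|f_j|\le1$,
\begin{equation}\label{eq:product}
 \Bigl|\E\prod_{j=1}^df_j(\widetilde S_{n,j})-\E\prod_{j=1}^df_j(\widetilde Z_j)\Bigr|\le C\Delta_n^3/L,
\end{equation}
provided $\Delta_n\le c$. Further, fix $a\ge1$ and let $g_j:\R\to\R$ be measurable, with $|g_j(y)|\le(nd)^a$ for $|y-\theta_j|\le12\sigma_j\sqrt L$. Suppose that all $g_j$ are integer-valued, or that $\sum_jg_j(\widetilde Z_j)$ has a density bounded by $(nd)^a$. Then
\begin{equation}\label{eq:additive}
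 \sup_{t\in\R}\Bigl|\Prob\Bigl\{\sum_{j=1}^dg_j(\widetilde S_{n,j})\le t\Bigr\}
 -\Prob\Bigl\{\sum_{j=1}^dg_j(\widetilde Z_j)\le t\Bigr\}\Bigr|
 \le C\Delta_n^3=\frac{CL^{15/2}}{h^9\sqrt n}.
\end{equation}
The constants depend only on $A,B,K,\bar\lambda,a$.
\end{theorem}

Indicator functions give \eqref{eq:main} at the rate $n^{-1/2}$, up to factors of $L$ and $h$. The same corrected vector also serves for sums of powers and for thresholded sums.

\subsection{A Berry--Esseen bound for U-statistics of any degree}

For a polynomial $p$ on $\R^d$ of degree at most $D\le n$, define
\[
 \U(p)=\sum_{r=0}^D\frac1{(n)_r}\sum_{\substack{I\subset[n]\\|I|=r}}
 \Bigl\langle\nabla^rp(\bm0),\bigotimes_{i\in I}\sqrt n\bm X_i\Bigr\rangle,
 \qquad
 \W p=\exp\bigl(-\tfrac12\langle\Sig,\nabla^2\rangle\bigr)p .
\]
Both $\U(p)$ and $\W p(\bm Z)$ are unbiased for $p(\bm\theta)$. As a function of the $\bm y_i=\sqrt n\bm X_i$, the statistic $\U(p)$ is the unique symmetric function that is affine in each argument and equals $p(\bm y)$ when all arguments equal $\bm y$. It therefore commutes with affine changes of variables.

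\begin{theorem}\label{thm:U}
Assume only Assumption~\ref{ass:data}(ii). For every $d$, every $1\le D\le n$ and every real polynomial $p$ of degree at most $D$,
\[
 \sup_{t\in\R}\bigl|\Prob\{\U(p)\le t\}-\Prob\{\W p(\bm Z)\le t\}\bigr|\le CKD^{3/2}n^{-1/6},
\]
where $C$ is an absolute constant. The exponent $1/6$ cannot be improved, even for $d=1$, a fixed cubic polynomial and a fixed bounded law.
\end{theorem}

No condition is placed on the coefficients of $p$, on its order of degeneracy, or on the spectrum of any associated operator.

\section{Conclusion}\label{sec:con}

Under a moment comparison for linear forms, a coordinatewise correction makes Gaussian and bootstrap calibration valid at every rank. The cost is external randomization and a small inflation of the variances. The results are theoretical: the constant $A$ and the powers of $L$ and $h$ have not been optimized, and finite-sample performance has not been examined. Sharpness of the exponent $1/6$ is proved for Theorem~\ref{thm:U} only. We do not know whether another correction attains the rate $n^{-1/2}$ at every rank under arbitrary covariance.

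\appendix
\numberwithin{equation}{section}
\section*{Appendices}
We first prove a version of Theorem~\ref{thm:U} with a smooth weight. We then analyze the kernel \eqref{eq:kernel} and write the conditional tail probability of an exceedance count as a weighted integral of signs of U-statistics. Appendix~\ref{app:spec} treats bounded spectrum.

\section{Proofs of the main results}\label{app:main}

\subsection{Relative anti-concentration}

In this subsection and the next, constants are absolute and $D\ge1$ is arbitrary. For $\varepsilon>0$, give the space $\mathcal P$ of real polynomials of degree at most $D$ the Hilbert norm
\[
 \|q\|^2=\sum_{r=0}^D\frac{\varepsilon^{2r}}{r!}\|\nabla^rq(\bm0)\|_2^2 .
\]
For $q\ne0$, put $\chi(q)=q(\bm0)/\|q\|$ and $u(q)=1-\chi(q)^2$. We use the convention $\sgn0=-1$. Then
\begin{equation}\label{eq:sign}
 |\sgn q(\bm0)-\chi(q)|\le u(q).
\end{equation}
Since $\varepsilon^2\sum_j\|\partial_jq\|^2=\sum_rr\varepsilon^{2r}\|\nabla^rq(\bm0)\|_2^2/r!$, we also have
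\begin{equation}\label{eq:number}
 u(q)\|q\|^2\le\varepsilon^2\sum_j\|\partial_jq\|^2\le D\,u(q)\|q\|^2 .
\end{equation}
The following lemma is a variant of the inequalities of \citet{Kane2013} and \citet{KM2021}.

\begin{lemma}\label{lem:anti}
If $0\ne f\in\mathcal P$ and $\bm Z$ is standard Gaussian, then $\E u\{f(\bm Z+\cdot)\}\le CD\varepsilon$.
\end{lemma}

\begin{proof}
We use the classical fact that a nonzero real univariate polynomial $P$ satisfies $|P'/P|>\lambda$ on a set of Lebesgue measure at most $C\deg(P)/\lambda$ \citep[Section~5.6]{BE1995}.

Let $\bm Z'$ be an independent copy of $\bm Z$, let $0\ne F\in\mathcal P$, and put $\varphi(t)=F(\bm Z\cos t+\bm Z'\sin t)$. With $x=\tan(t/2)$, we have $\varphi(t)=P(x)/(1+x^2)^D$, where $\deg P\le2D$ and $P\ne0$ almost surely. For $|t|\le\pi/2$ this gives $|\varphi'/\varphi|\le|P'/P|+D$. The law of $(\varphi(t),\varphi'(t))$ does not depend on $t$. Averaging over $|t|\le\pi/2$ yields
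\begin{equation}\label{eq:kane}
 \Prob\{|\langle\nabla F(\bm Z),\bm Z'\rangle|>\lambda|F(\bm Z)|\}\le CD/\lambda
\end{equation}
for $\lambda\ge2D$. The inequality is trivial for smaller $\lambda$.

The map $Y(\bm z)=f(\bm z+\cdot)$ is a nowhere vanishing $\mathcal P$-valued polynomial of degree at most $D$. Put $R^2=\sum_j\|\partial_jY(\bm Z)\|^2/\|Y(\bm Z)\|^2$. Apply \eqref{eq:kane} to $F=\langle Y,\Xi\rangle$, where $\Xi$ is an independent standard Gaussian element of $\mathcal P$. Given $\bm Z$, the bilinear form $\langle\nabla F(\bm Z),\bm Z'\rangle$ has variance $R^2\|Y\|^2$ and kurtosis at most $9$. By the Paley--Zygmund inequality, its modulus is at least $R\|Y\|/2$ with probability at least $1/16$. Also, $|F(\bm Z)|>6\|Y\|$ has conditional probability at most $1/36$. Hence $\Prob(R>12\lambda)\le CD/\lambda$. By \eqref{eq:number}, $\E u\{Y(\bm Z)\}\le\E\min(1,\varepsilon^2R^2)\le CD\varepsilon$.
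\end{proof}

\subsection{U-statistics with a smooth weight}

Let $\Gamma$ have the gamma distribution with shape $n+1$ and unit scale, and put $\Lambda=n/\Gamma$. Then
\begin{equation}\label{eq:mr}
 m_r:=n^r/(n)_r=\E\Lambda^r,\qquad0\le r\le n .
\end{equation}

\begin{proposition}\label{prop:weighted}
Let $\bm\mu=\bm0$, let Assumption~\ref{ass:data}(ii) hold, and let $p\in\mathcal P$ with $D\le n$. Let $|\cdot|_\circ$ be a seminorm. Let $g\in C^3(\R^d)$ satisfy $|g|\le1$ and $|\langle\nabla^rg(\bm x),\bm v^{\otimes r}\rangle|\le|\bm v|_\circ^r$ for $r=1,2,3$ and all $\bm x,\bm v$. Put
\[
 \varrho=n^{-1/2}(\E|\bm X_1|_\circ^3+\E|\bm Z|_\circ^3),\qquad
 \Theta=g(\bm S_n)\sgn\U(p).
\]
\begin{enumerate}[label=(\roman*)]
\item We have $|\E\Theta-\E\{g(\bm Z)\sgn\W p(\bm Z)\}|\le C(KD^{3/2}n^{-1/6}+\varrho)$.
\item Suppose $\bm X_i=w_i\bm Y_i$, with i.i.d.\ $\bm Y_i$ and independent random signs $w_i$, and let $\E^*$ integrate over the signs. Then $\|\E^*\Theta-\E\Theta\|_{L^{3/2}}\le C(KD^{3/2}n^{-1/6}+\varrho^{2/3})$.
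\end{enumerate}
\end{proposition}

\begin{proof}
Write $\bm X_i$ as a linear image of an isotropic vector, and compose $p$, $g$ and $|\cdot|_\circ$ with that map. This reduces the proof to $\Sig=\mathbf I$. The case $p=0$ is the same as the case $p=-1$, so let $p\ne0$. After doubling $K$, Gaussian observations also satisfy Assumption~\ref{ass:data}(ii). We may suppose that $KD^{3/2}n^{-1/6}$ is small, so that $4D\le n$. For a small absolute constant $c_0$, set
\[
 \tau=\frac{c_0}{Kn^{1/3}},\qquad
 \varepsilon=\frac{\sqrt{D/n}}{\tau},\qquad\text{so that}\qquad
 D\varepsilon=\frac{KD^{3/2}}{c_0n^{1/6}}.
\]
The constants $C$ in this proof do not depend on $c_0$.

\emph{Step 1: one replacement.}
Let $\bm\xi_i=\bm X_i/\sqrt n$, and let $\bm\zeta_i$ be independent $N(\bm0,\mathbf I/n)$ vectors. The operators
\[
 \mathsf A_i=1+\bm\xi_i^\top\nabla,\qquad
 \mathsf B_i=\exp\{\bm\zeta_i^\top\nabla-\operatorname{tr}\nabla^2/(2n)\}
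\]
on $\mathcal P$ commute and are invertible. Fix $q$ with $\|q\|=1$. Expand $\bm\xi_i^\top\nabla q$ in an orthonormal basis of $\mathcal P$. Minkowski's inequality in $L^{3/2}$, Assumption~\ref{ass:data}(ii) and \eqref{eq:number} give
\begin{equation}\label{eq:step}
 (\E\|\bm\xi_i^\top\nabla q\|^3)^{2/3}\le\frac{K^2}n\sum_j\|\partial_jq\|^2\le K^2\tau^2u(q).
\end{equation}
The same bound holds for $\bm\zeta_i$. The generating function of the Hermite polynomials gives $\mathsf B_iq=q+\bm\zeta_i^\top\nabla q+\sum_{l\ge2}e_l$, where $e_l$ lies in the $l$th Wiener chaos of $\bm\zeta_i$. Iterating \eqref{eq:number},
\[
 \E\|e_l\|^2=\frac1{n^l\,l!}\sum_{j_1,\dots,j_l}\|\partial_{j_1}\cdots\partial_{j_l}q\|^2\le\frac{\tau^{2l}u(q)}{l!}.
\]
By Gaussian hypercontractivity, the $L^3$ norm of $e_l$ is at most $2^{l/2}$ times its $L^2$ norm. Thus $e=\sum_{l\ge2}e_l$ is centered, is uncorrelated with $\bm\zeta_i$, and has $L^3$ norm at most $C\tau^2u(q)^{1/2}$.

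Let $\Psi(\bm x,q)$ be either $g(\bm x)\chi(q)$ or $u(q)$. In the second case, read $|\cdot|_\circ$ and $\varrho$ as zero. For $l=1,2$ and $q+v\ne0$, the Taylor expansion of $\Psi(\bm x+\bm y,q+v)$ of order $l$ at $(\bm x,q)$ has remainder at most
\begin{equation}\label{eq:taylor}
 C(|\bm y|_\circ+\|v\|)^{l+1}.
\end{equation}
For $\|v\|\le1/2$, this holds because $\chi$ has bounded derivatives of orders up to three outside the ball of radius $1/2$. For $\|v\|>1/2$, it holds because $\Psi$ and each Taylor term are separately bounded by \eqref{eq:taylor}.

Apply the expansion of order two to both operators. The linear terms have mean zero. The expected quadratic terms agree except for the term quadratic in $e$, which is $O(\tau^4u(q))$. Since $K^3\tau^3=c_0^3/n$,
\begin{equation}\label{eq:swap}
 |\E\Psi(\bm x+\bm\xi_i,\mathsf A_iq)-\E\Psi(\bm x+\bm\zeta_i,\mathsf B_iq)|\le C\{c_0^3u(q)+\varrho\}/n .
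\end{equation}
The expansion of order one gives $|\E u(\mathsf A_iq)-u(q)|\le CK^2\tau^2u(q)$. For small $c_0$, therefore,
\begin{equation}\label{eq:loo}
 u(q)\le2\E u(\mathsf A_iq).
\end{equation}
By homogeneity, \eqref{eq:swap} and \eqref{eq:loo} hold for every $q\ne0$.

\emph{Step 2: the error bounds itself.}
Let $\bar p$ be obtained from $p$ by multiplying its homogeneous part of degree $r$ by $m_r$. Define
\[
 q_i=\mathsf A_1\cdots\mathsf A_i\mathsf B_{i+1}\cdots\mathsf B_n\bar p,\qquad
 \bm x_i=\sum_{l\le i}\bm\xi_l+\sum_{l>i}\bm\zeta_l,\qquad
 M=\max_{0\le i\le n}\E u(q_i).
\]
Then $q_n(\bm0)=\U(p)$ and $q_0=(\W\bar p)(\bm x_0+\cdot)$. Let $q_i^\circ$ be $q_i$ with the factor $\mathsf A_i$ omitted. By \eqref{eq:loo}, $\E u(q_i^\circ)\le2M$. Apply \eqref{eq:swap} conditionally with $q=q_i^\circ$ and sum over the replacements. This gives
\[
 \max_i|\E\Psi(\bm x_i,q_i)-\E\Psi(\bm x_0,q_0)|\le C(c_0^3M+\varrho).
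\]
For $\Psi=u$ we obtain $M\le\E u(q_0)+Cc_0^3M$. For small $c_0$, Lemma~\ref{lem:anti} then yields
\begin{equation}\label{eq:M}
 M\le2\E u(q_0)\le CD\varepsilon .
\end{equation}
Now take $\Psi=g\chi$ and use \eqref{eq:sign}. We find that $\E\Theta$ is within $C(D\varepsilon+\varrho)$ of $\E\{g(\bm x_0)\chi(q_0)\}$. This number does not depend on the law of $\bm X_1$. It therefore suffices to prove (i) for Gaussian observations.

\emph{Step 3: Gaussian observations.}
Take $\bm Z=\bm S_n$, $f=\W p$ and $\gamma_r=\E(\Lambda-1)^r$. We claim that
\begin{equation}\label{eq:RB}
 \E\{\U(p)\mid\bm Z\}=f(\bm Z),\qquad
 \E\{\U(p)^2\mid\bm Z\}=\sum_{r=0}^D\frac{\gamma_r}{r!}\|\nabla^rf(\bm Z)\|_2^2 .
\end{equation}
Temporarily allow any mean $\bm\theta$. The residuals about the sample mean are independent of $\bm Z$, and their law does not involve $\bm\theta$. Hence both conditional expectations are polynomials in $\bm Z$ that do not depend on $\bm\theta$. Such a polynomial is determined by its expectations for all $\bm\theta$. This proves the first identity. For the second, the Hoeffding and Hermite expansions give
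\[
 \E\,\U(p)^2=\sum_l\frac{m_l}{l!}\|\nabla^lp(\bm\theta)\|_2^2,\qquad
 \E\|\nabla^rf(\bm Z)\|_2^2=\sum_l\frac1{l!}\|\nabla^{r+l}p(\bm\theta)\|_2^2,
\]
and $\sum_r\binom lr\gamma_r=m_l$ by \eqref{eq:mr}. This proves \eqref{eq:RB}.

We have $\gamma_0=1$. For $1\le r\le D$, the Cauchy--Schwarz and Bernstein inequalities give
\[
 |\gamma_r|\le m_{2r}^{1/2}\,\|1-\Gamma/n\|_{L^{2r}}^r\le(C\sqrt{D/n})^r\le\varepsilon^{2r}.
\]
With $q=f(\bm Z+\cdot)$, it follows that $\Var\{\U(p)\mid\bm Z\}\le u(q)\|q\|^2$, while $f(\bm Z)^2=\{1-u(q)\}\|q\|^2$. By Chebyshev's inequality, the signs of $\U(p)$ and $f(\bm Z)$ differ with conditional probability at most $\min\{1,u/(1-u)\}\le2u(q)$. Lemma~\ref{lem:anti} completes the proof of (i).

\emph{Step 4: the conditional assertion.}
Let $q^{(i)}$ be $q_n$ with $\mathsf A_i$ omitted. Put $\bar\Psi=\E^*\Psi(\bm S_n,q_n)$ and $\bar\Psi_i=\E^*\Psi(\bm S_n-\bm\xi_i,q^{(i)})$, and write $\bar u,\bar u_i$ when $\Psi=u$. In the expansion of order one, the linear term vanishes on averaging over $w_i$. Hence
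\[
 |\bar\Psi-\bar\Psi_i|\le C\,\E^*\bigl\{|\bm\xi_i|_\circ^2+\|\bm\xi_i^\top\nabla q^{(i)}\|^2/\|q^{(i)}\|^2\bigr\}.
\]
Take the $L^{3/2}$ norm first in $\bm Y_i$, using Minkowski's inequality and \eqref{eq:step}, and then in the other observations. This gives
\[
 \|\bar\Psi-\bar\Psi_i\|_{L^{3/2}}\le Cn^{-2/3}(\varrho^{2/3}+c_0^2\|\bar u_i\|_{L^{3/2}}).
\]
The case $\Psi=u$ shows that $\|\bar u_i\|_{L^{3/2}}\le2\|\bar u\|_{L^{3/2}}$. Since $\bar\Psi_i$ does not depend on $\bm Y_i$, the $i$th Doob martingale difference $d_i$ of $\bar\Psi$ has norm at most $2\|\bar\Psi-\bar\Psi_i\|_{L^{3/2}}$. The inequality $\E|\sum d_i|^{3/2}\le2\sum\E|d_i|^{3/2}$ of \citet{vBE1965} now gives
\[
 \|\bar\Psi-\E\bar\Psi\|_{L^{3/2}}\le C(\varrho^{2/3}+c_0^2\|\bar u\|_{L^{3/2}}).
\]
For $\Psi=u$, this and \eqref{eq:M} imply $\|\bar u\|_{L^{3/2}}\le2\E\bar u\le CD\varepsilon$. The case $\Psi=g\chi$ and \eqref{eq:sign} then prove (ii).
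\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Translate so that $\bm\mu=\bm0$. Apply Proposition~\ref{prop:weighted}(i) to $p-t$, with $g=1$ and the zero seminorm.

For sharpness, let $X_1$ be bounded, with mean $0$, variance $1$ and third moment $\gamma>0$. Take $p(x)=x^3+3x$, so that $\W p(Z)=Z^3$. With $P_r=\sum_i(X_i/\sqrt n)^r$, Newton's identities give
\[
 \U(p)=m_3S_n^3+3(1-m_3P_2)S_n+2m_3P_3 .
\]
With probability $1-O(1/n)$, we have $|1-m_3P_2|\le n^{-2/5}$ and $P_3\ge\gamma/(2\sqrt n)$. On this event, for small $c>0$ and large $n$, the inequality $S_n\ge-cn^{-1/6}$ implies $\U(p)>0$. The classical Berry--Esseen theorem gives $\Prob\{\U(p)\le0\}\le1/2-c'n^{-1/6}$ with $c'>0$, while $\Prob(Z^3\le0)=1/2$.
\end{proof}

\subsection{The correction kernel}\label{app:kernel}

The construction is equivariant under coordinatewise changes of location and scale. In proving Theorems~\ref{thm:main}--\ref{thm:spec} we may therefore take $\bm\mu=\bm0$ and $\sigma_j=1$, so that $h\le b_j\le1$. We may also assume $\Delta_n\le c$, since otherwise the remaining assertions are trivial. Then $n$ is large, $L\le n^{1/15}$ and $D\le n^{1/9}$. Put
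\[
 J=[-12\sqrt L,12\sqrt L],\qquad \iota=e^{-8L},\qquad \rho=\sqrt L/h^2,\qquad
 \eta_n=2\rho^3n^{-1/3}=2\Delta_n^2/L^{7/2}.
\]
Say that column $j$ is \emph{$\eta$-regular} if the numbers $x_i=X_{ij}/\sqrt n$ satisfy
\[
 \rho^3\sum_i|x_i|^3\le\eta,\qquad
 \rho^2\Bigl|\sum_ix_i^2-1\Bigr|\le\eta,\qquad
 \Bigl|\sum_ix_i\Bigr|\le4\sqrt L .
\]
With probability at least $1-Cn^{-4}$, every column satisfies
\begin{equation}\label{eq:event}
 \max_i|x_i|\le n^{-1/3},\qquad
 \Bigl|\sum_ix_i^2-1\Bigr|\le n^{-1/3},\qquad
 \Bigl|\sum_ix_i\Bigr|\le3\sqrt L,
\end{equation}
and is thus $\eta_n$-regular. Indeed, the first two conditions fail for a given column with probability at most $Cne^{-cn^{1/6}}$, by truncation at $n^{1/6}$ and Bernstein's inequality. The third fails with probability at most $2e^{-4L}$, because $\log\E e^{tX_{1j}}\le t^2/2+C|t|^3$ for small $|t|$. The same probability bound holds if some observations are replaced by $N(\bm0,\Sig)$ vectors and one is replaced by zero.

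Let $p_j$ be the Taylor polynomial of $\phi_{s_j}$ of degree $D$ at zero. Then $\kappa_j(t)$ is $\U$ applied to the polynomial $\bm x\mapsto p_j(x_j-t)$.

\begin{lemma}\label{lem:kernel}
There are absolute constants $c_1>0$ and $C_1\ge1$, with $C_1c_1\le1/4$, for which the following holds. If $\eta_n\le\eta\le c_1$ and column $j$ is $\eta$-regular, then
\begin{gather}
 |\kappa_j(t)-\phi_{b_j}(t-S_{n,j})|\le C_1\eta\,\phi_{b_j}(t-S_{n,j})+e^{-10L},\qquad t\in J,\label{eq:rel}\\
 \Bigl|\int_J\kappa_j(t)\,dt-1\Bigr|\le e^{-10L}.\label{eq:mass}
\end{gather}
Moreover, $|(e^{-\partial^2/2}p_j)(v)-\phi_{b_j}(v)|\le e^{-10L}$ for $|v|\le16\sqrt L$.
\end{lemma}

\begin{proof}
Drop the index $j$. Fix $t\in J$ and put $v=S_n-t$, so that $|v|\le16\sqrt L$. Let $a_i=\Lambda(x_i-t/n)$, and write
\[
 \Pi(z)=\prod_{i=1}^n(1+za_i)=\sum_{r=0}^ne_rz^r .
\]
By \eqref{eq:mr}, $U_r(t)/r!=\E_\Lambda e_r$. With $\phi_s^{(-1)}=\Phi(\cdot/s)$, define
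\begin{equation}\label{eq:Kl}
 K_\ell(t)=\E_\Lambda\sum_{r=0}^{D+\ell}\phi_s^{(r-\ell)}(0)\,e_r,\qquad\ell=0,1 .
\end{equation}
Then $K_0=\kappa$. Since $U_r'=-rU_{r-1}$, we also have $K_1'=-\kappa$.

\emph{Estimates for $\Pi$.}
Suppose that $|\Lambda-1|\le n^{-1/3}$. Regularity and $\eta\ge\eta_n$ give
\[
 \sum_i|a_i|^3\le C\eta/\rho^3,\qquad
 \Bigl|\sum_ia_i^2-1\Bigr|\le C\eta/\rho^2,\qquad
 \Bigl|\sum_ia_i-v\Bigr|\le C\eta/\rho .
\]
If $c_1$ is small, expanding the logarithm yields
\begin{equation}\label{eq:local}
 \Pi(z)=e^{vz-z^2/2}\{1+O(\eta)\},\qquad|z|\le300\rho .
\end{equation}
For all $z=x+\ii y$, the inequality $|1+za|^2\le\exp(2ax+a^2|z|^2)$ gives
\begin{equation}\label{eq:global}
 |\Pi(z)|\le\exp\{\Lambda vx+(1+h^2/8)|z|^2/2\}.
\end{equation}

\emph{Removing the truncation.}
For $r\ge1$ we have $|\phi_s^{(r-\ell)}(0)|\le Cs^{-r}(r/e)^{r/2}$ and $s^{-r}\le e^{-h^2r/4}$. Apply Cauchy's estimate on the circle $|z|=\sqrt r$. If $\sqrt r\le300\rho$, then \eqref{eq:local} bounds $|\Pi|$ there by $Ce^{v^2/4+r/2}$. Otherwise \eqref{eq:global} bounds it by $e^{r/2+h^2r/8}$, since $17\sqrt{Lr}\le h^2r/16$. In both cases,
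\begin{equation}\label{eq:coef}
 |\phi_s^{(r-\ell)}(0)\,e_r|\le C\exp(64L-h^2r/8).
\end{equation}
For large $A$, the terms with $r>D$ therefore sum to at most $e^{-12L}$.

For arbitrary $\Lambda$, the coefficient $e_r$ is $\Lambda^r$ times its value at $\Lambda=1$. Also $\E\Lambda^{2D+2}\le C$ and $\Prob(|\Lambda-1|>n^{-1/3})\le2e^{-cn^{1/3}}$. By \eqref{eq:coef} and the Cauchy--Schwarz inequality, this exceptional event contributes at most $e^{-12L}$ to \eqref{eq:Kl}. It remains to evaluate the complete sum when $|\Lambda-1|\le n^{-1/3}$.

\emph{The complete sum.}
Laplace inversion gives, with $z=x+\ii y$,
\begin{equation}\label{eq:contour}
 \sum_{r=0}^n\phi_s^{(r-\ell)}(0)\,e_r
 =\ell\,\ind\{x<0\}+\frac1{2\pi}\int_\R z^{-\ell}e^{s^2z^2/2}\,\Pi(z)\,dy .
\end{equation}
Here $x$ is any real number, nonzero if $\ell=1$. Let $x$ be the point of $[-6\sqrt L/b,6\sqrt L/b]$ nearest to $-v/b^2$, so that $vx\le0$. By \eqref{eq:global}, both $e^{s^2z^2/2}\Pi(z)$ and $e^{b^2z^2/2+vz}$ have modulus at most $\exp(72L/h^2-h^2y^2/4)$. Their integrals over $|y|>150\rho$ are at most $e^{-12L}$. On the remaining segment their ratio is $1+O(\eta)$, by \eqref{eq:local}. Finally,
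\[
 \frac1{2\pi}\int_\R e^{b^2z^2/2+vz}\,dy=\phi_b(v),\qquad
 \frac1{2\pi}\int_\R|e^{b^2z^2/2+vz}|\,dy=\frac{e^{b^2x^2/2+vx}}{\sqrt{2\pi}\,b}.
\]
The last quantity equals $\phi_b(v)$ if $|v|\le6b\sqrt L$, and is at most $e^{-18L}/b$ otherwise. This proves \eqref{eq:rel}.

At the endpoints of $J$ we have $|v|\ge8\sqrt L$ and $|z|\ge1$, so the integral in \eqref{eq:contour} is $O(e^{-12L})$ for $\ell=1$. Thus $K_1=1+O(e^{-12L})$ at the left endpoint, where $x<0$, and $K_1=O(e^{-12L})$ at the right endpoint. This proves \eqref{eq:mass}.

Lastly, $(e^{-\partial^2/2}p_j)(v)=\sum_{r\le D}\phi_s^{(r)}(0)\mathrm{He}_r(v)/r!$, where $\mathrm{He}_r(v)/r!$ is the $r$th Taylor coefficient of $e^{vz-z^2/2}$. These terms obey \eqref{eq:coef}. By Mehler's formula, the infinite series equals $\phi_b(v)$.
\end{proof}

For measurable $f$ with $|f|\le1$, define
\[
 p_{j,f}(\bm x)=\int_Jf(t)p_j(x_j-t)\,dt,\qquad
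 \mathcal G_jf(z)=\int_\R f(t)\phi_{b_j}(t-z)\,dt,
\]
and let $\hat f_j$ be the conditional expectation of $f(\widetilde S_{n,j})$ given the observations. Under the hypotheses of Lemma~\ref{lem:kernel}, the negative part of $\kappa_j\ind_J$ and its part outside the window in \eqref{eq:draw} have mass $O(\sqrt Le^{-10L})$. That window lies inside $J$. By \eqref{eq:mass}, the conditional density of $\widetilde S_{n,j}$ is within $e^{-9L}$ of $\kappa_j\ind_J$ in $L^1(\R)$. Consequently,
\begin{equation}\label{eq:cons}
 |\hat f_j-\U(p_{j,f})|\le\iota,\qquad
 |\hat f_j-\mathcal G_jf(S_{n,j})|\le C_1\eta\,\mathcal G_j|f|(S_{n,j})+\iota .
\end{equation}
The last assertion of the lemma gives
\begin{equation}\label{eq:consG}
 |\W p_{j,f}(\bm z)-\mathcal G_jf(z_j)|\le\iota\qquad\text{if }|z_j|\le4\sqrt L .
\end{equation}

\subsection{Exceedance counts}

Given the data, an exceedance count is a sum of independent Bernoulli variables. Its mean must be treated almost exactly. The next lemma shows that its law about the mean depends smoothly on $\bm S_n$. For $\bm a\in[0,1]^d$, define
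\begin{gather*}
 \psi_\omega(a)=e^{-\ii\omega a}(1-a+ae^{\ii\omega}),\qquad
 Q_\omega(\bm a)=\prod_{j=1}^d\psi_\omega(a_j),\\
 H(x;\bm a)=\frac12+\frac1{2\pi}\int_0^\pi\frac{\operatorname{Im}\{e^{\ii\omega x}Q_\omega(\bm a)\}}{\sin(\omega/2)}\,d\omega .
\end{gather*}
Put $a_j(\bm z)=\mathcal G_j\ind_{E_j}(z_j)$, $\nu(x;\bm z)=\partial_xH\{x;\bm a(\bm z)\}$ and $\lambda=\sqrt L/h$.

\begin{lemma}\label{lem:count}
\begin{enumerate}[label=(\roman*)]
\item A sum $N$ of independent Bernoulli$(a_j)$ variables satisfies $\Prob(N\ge k)=H(\sum_ja_j-k+\frac12;\bm a)$.
\item Let $\bm a,\bm a'\in[0,1]^d$ satisfy $|a_j'-a_j|\le\eta a_j(1-a_j)+\iota$ for all $j$, with $\eta\le1/2$. Then $\sup_x|H(x;\bm a')-H(x;\bm a)|\le C(\eta+d\iota)$.
\item For $0\le r\le3$ and all $x,\bm z$,
\[
 \|\nabla_{\bm z}^r\nu(x;\bm z)\|_1\le\frac{C\lambda^r}{1+|x|},\qquad
 \|\nabla_{\bm z}^rH\{0;\bm a(\bm z)\}\|_1\le CL\lambda^r .
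\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by taking $y=N-k+\frac12$ in the Dirichlet identity
\begin{equation}\label{eq:dirichlet}
 \frac1\pi\int_0^\pi\frac{\sin(\omega y)}{\sin(\omega/2)}\,d\omega=\sgn y,\qquad y\in\mathbb Z+\tfrac12 .
\end{equation}

Put $V=\sum_ja_j(1-a_j)$ and let $0\le\omega\le\pi$. We have $|\psi_\omega(a)|^2=1-2a(1-a)(1-\cos\omega)$. Hence the product $Q_\omega$, even with up to four factors deleted, has modulus at most $Ce^{-c\omega^2V}$. The function $\psi_\omega(a)-1$ is $\omega^2a(1-a)$ times an entire function of $(\omega,a)$. For $1\le r\le3$, therefore,
\begin{equation}\label{eq:psi}
 |\partial_a^r\psi_\omega|\le C\omega^2,\qquad
 |\partial_\omega\partial_a^r\psi_\omega|\le C\omega,\qquad
 |\partial_\omega\psi_\omega|\le C\omega a(1-a).
\end{equation}
On the segment from $\bm a$ to $\bm a'$, the sum of the Bernoulli variances is at least $V/2-1$. Thus $|Q_\omega(\bm a')-Q_\omega(\bm a)|\le C\omega^2(\eta V+d\iota)e^{-c\omega^2V}$. Integration against $d\omega/\omega$ proves (ii).

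For (iii), let $G\sim N(0,1)$ and $1\le r\le3$. Then $\partial_j^ra_j=b_j^{-r}\E\{\mathrm{He}_r(G)\ind_{E_j}(z_j+b_jG)\}$. The same formula holds, with a minus sign, for the complement of $E_j$. Splitting at $|G|=5\sqrt L$ gives
\[
 |\partial_j^ra_j|\le C\lambda^r\{a_j(1-a_j)+\iota\}.
\]
Write $Q_\omega=Q_\omega\{\bm a(\bm z)\}$ and $W=V+1$. For $0\le r\le3$, the product rule and \eqref{eq:psi} now yield
\begin{align*}
 \|\nabla^r_{\bm z}Q_\omega\|_1&\le C\lambda^r(1+\omega^2W)^3e^{-c\omega^2W},\\
 \|\partial_\omega\nabla^r_{\bm z}Q_\omega\|_1&\le C\lambda^r\omega W(1+\omega^2W)^3e^{-c\omega^2W}.
\end{align*}
The first bound is at most $C\lambda^r$, and so is the integral of the second over $[0,\pi]$. Since
\[
 \nu(x;\bm z)=\frac1{2\pi}\int_0^\pi\frac{\omega}{\sin(\omega/2)}\operatorname{Re}(e^{\ii\omega x}Q_\omega)\,d\omega,
\]
the bound for $\nu$ follows directly when $|x|\le1$, and by one integration by parts otherwise. Finally, $Q_0=1$ implies $\|\operatorname{Im}\nabla_{\bm z}^rQ_\omega\|_1\le C\lambda^r\min(1,\omega^2d)$. This gives the bound for $H\{0;\bm a(\bm z)\}$.
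\end{proof}

\subsection{Gaussian approximation and coverage}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and $\bm E$, and put $p=\sum_jp_{j,\ind_{E_j}}-k+\frac12$. Define
\begin{equation}\label{eq:Hbar}
 \bar H(x;\bm z)=H\{0;\bm a(\bm z)\}+\frac12\int_{-d}^d\nu(y;\bm z)\{\sgn(x-y)+\sgn y\}\,dy .
\end{equation}
This function equals $H\{x;\bm a(\bm z)\}$ for $|x|\le d$. By Lemma~\ref{lem:count}(iii), it is bounded by $CL$ and is $C$-Lipschitz in $x$.

Let $\hat a_j$ be the conditional probability that $\widetilde S_{n,j}\in E_j$. On the event \eqref{eq:event}, apply \eqref{eq:cons} to $E_j$ and to its complement. This gives
\[
 \Bigl|\sum_j\hat a_j-k+\tfrac12-\U(p)\Bigr|\le d\iota,\qquad
 |\hat a_j-a_j(\bm S_n)|\le2C_1\eta_n\,a_j(\bm S_n)\{1-a_j(\bm S_n)\}+\iota .
\]
On that event, Lemma~\ref{lem:count}(i)--(ii) yields
\begin{equation}\label{eq:repr}
 \Prob\{N_{\bm E}(\tS_n)\ge k\mid\bm X_1,\dots,\bm X_n\}=\bar H\{\U(p);\bm S_n\}+O(\eta_n).
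\end{equation}
Realize $\tZ$ by adding independent $N(0,b_j^2)$ variables to the coordinates of $\bm Z$. When $\|\bm Z\|_\infty\le4\sqrt L$, \eqref{eq:consG} similarly gives
\[
 \Prob\{N_{\bm E}(\tZ)\ge k\mid\bm Z\}=\bar H\{\W p(\bm Z);\bm Z\}+O(d\iota).
\]
The two exceptional events contribute $O(Ln^{-4})$ to the expectations.

Apply Proposition~\ref{prop:weighted}(i) with $|\bm v|_\circ=\lambda\|\bm v\|_\infty$. Assumption~\ref{ass:data}(i) gives $\varrho\le C\lambda^3L^3/\sqrt n$. For the term of \eqref{eq:Hbar} containing $\sgn(x-y)$, use the polynomial $p-y$ and the weight $c(1+|y|)\nu(y;\cdot)$. For the other terms, use the polynomial $1$ with this weight or with $cL^{-1}H\{0;\bm a(\cdot)\}$. These weights are admissible by Lemma~\ref{lem:count}(iii). Since $\int_{-d}^d(1+|y|)^{-1}dy\le CL$, the left side of \eqref{eq:main} is at most
\[
 CL(D^{3/2}n^{-1/6}+\varrho)+C\eta_n+CLn^{-4}\le C\Delta_n .
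\]

For \eqref{eq:close}, apply the second inequality in \eqref{eq:cons} to $f(t)=\ind\{|t-S_{n,j}|>3b_j\sqrt L\}$, with the data fixed. On \eqref{eq:event}, each coordinate violates \eqref{eq:close} with conditional probability at most $Ce^{-4L}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Unconditionally, the $w_i\bm Y_i$ are i.i.d.\ and centered, with covariance $\Sig$. They satisfy Assumption~\ref{ass:data} with constants $\sqrt2B$ and $\sqrt2K$. Apply \eqref{eq:repr} to this sample and average over the signs. The exceptional event contributes $O(Ln^{-8/3})$ in $L^{3/2}$. Now apply both parts of Proposition~\ref{prop:weighted} to the terms of \eqref{eq:Hbar}, and use Minkowski's inequality for the integral. The only new error is $CL\varrho^{2/3}\le CL^4h^{-2}n^{-1/3}\le C\Delta_n$. This proves \eqref{eq:boot}.

The distribution function of $T_k(\tZ-\bm\theta)$ is continuous, and each event $\{T_k>t\}$ has the form $\{N_{\bm E}\ge k\}$. Suppose $\alpha+\delta_n<1$ and put $t=c^G_{1-\alpha-\delta_n,k}$. If $\hat c_{1-\alpha,k}<t$, then the bootstrap and Gaussian distribution functions differ at $t$ by at least $\delta_n$. By \eqref{eq:boot} and Markov's inequality, this has probability at most $C(\Delta_n/\delta_n)^{3/2}=C\delta_n$. By Theorem~\ref{thm:main}, the rejection probability is therefore at most
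\[
 \Prob\{T_k(\tS_n-\bm\theta_0)>t\}+C\delta_n\le\beta_k(\alpha+\delta_n)+C\delta_n .
\]
This upper bound is trivial when $\alpha+\delta_n\ge1$. The lower bound follows in the same way with $t=c^G_{1-\alpha+\delta_n,k}$. For the last assertion, note that $\beta_k(\alpha)=\alpha$ on $[0,1]$ when $\bm\theta_0=\bm\theta$.
\end{proof}

\subsection{The two obstructions}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
(i) Convolving the scalar Edgeworth expansion with $N(0,b^2)$ gives, uniformly in $b$,
\[
 \Prob(S_{n,j}+bG_j>0)=\frac12-\frac1{3\sqrt{2\pi n}\,(1+b^2)^{3/2}}+O(n^{-1}).
\]
The number of positive coordinates has mean at most $d/2-cd/\sqrt n$ and variance at most $d/4$. Chebyshev's inequality proves the first claim, and symmetry proves the second.

(ii) Put $\epsilon=(n/d)^{1/4}$. Let $\bm G\sim N(\bm0,\mathbf I_d)$, and let $\xi$ be an independent Bernoulli variable with mean $\epsilon/n$. Consider the laws of
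\[
 \bm G-(\epsilon/n)\mathbf1_d\qquad\text{and}\qquad\bm G+(\xi-\epsilon/n)\mathbf1_d .
\]
Both satisfy the stated assumptions. The corresponding samples of size $n$ are within total variation distance $\epsilon\to0$. Under the first law, $\tZ\sim N(-\epsilon n^{-1/2}\mathbf1_d,2\mathbf I_d)$. Since $\epsilon\sqrt{d/n}\to\infty$, we have $\Prob(\tZ_{[k]}\le0)\to1$. Under the second law $\tZ$ is centered, so this probability is $1/2$. The two values of $\Prob(\widehat T\le0)$ differ by at most $\epsilon$. Hence one of the two errors is at least $1/4-o(1)$.
\end{proof}

\section{Proofs for the bounded-spectrum refinement}\label{app:spec}

We keep the normalization and notation of Section~\ref{app:kernel}, so that $\lambda_{\max}(\Sig)\le\bar\lambda$.

\begin{lemma}\label{lem:prod}
Let $0<\vartheta\le1/8$, and let $\alpha_j,r_j\in\mathbb C$ satisfy $|\alpha_j\pm r_j/\vartheta|\le1$. Put $V=\sum_j(1-|\alpha_j|^2)$, $I=\{j:|\alpha_j|\ge1/2\}$ and $P(t)=\prod_j(\alpha_j+tr_j)$. Then $|r_j|^2\le\vartheta^2(1-|\alpha_j|^2)$, and
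\[
 |P^{(l)}(t)|\le Ce^{-cV}\Bigl(\Bigl|\sum_{j\in I}r_j/\alpha_j\Bigr|+\vartheta\Bigr)^l,
 \qquad0\le t\le1,\quad0\le l\le3 .
\]
\end{lemma}

\begin{proof}
The bound on $r_j$ follows from the parallelogram identity. By convexity,
\[
 1-|\alpha_j+tr_j|^2\ge(1-\vartheta)(1-|\alpha_j|^2).
\]
Hence the product, even with up to three factors deleted, has modulus at most $Ce^{-V/4}$. There are at most $4V/3$ indices outside $I$, so each derivative falling on those factors contributes at most $C\vartheta V$. The product over $I$ has first logarithmic derivative $\sum_{j\in I}r_j/\alpha_j+O(\vartheta^2V)$. Its second and third logarithmic derivatives are $O(\vartheta^2V)$ and $O(\vartheta^3V)$. Apply the product rule and absorb the powers of $1+V$ into the exponential.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Let $\Psi$ be the conditional expectation of $\prod_jf_j(\widetilde S_{n,j})$ given the observations, so that $|\Psi|\le1$. Put
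\[
 F_j=\U(p_{j,f_j})/(1+e^{-7L}).
\]
By \eqref{eq:cons}, $|F_j|\le1$ whenever column $j$ is $c_1$-regular. If all columns are $c_1$-regular, then $|\Psi-\prod_jF_j|\le n^{-6}$.

\emph{Step 1: replacing the observations.}
Replace the observations one at a time by $N(\bm0,\Sig)$ vectors. At a given replacement, condition on the other observations. At a cost of $O(n^{-4})$, assume that they satisfy \eqref{eq:event} when the remaining observation $\bm x$ is set to zero. We can write $F_j=\alpha_j+\beta_jx_j$. Let $M=c\sqrt n/\rho$ with $c$ small. Column $j$ is $c_1$-regular for all $|x_j|\le M$, so $|\alpha_j\pm M\beta_j|\le1$. With $V$ and $I$ as in Lemma~\ref{lem:prod}, put $v_j=\beta_j/\alpha_j$ for $j\in I$ and $v_j=0$ otherwise. Then $\|\bm v\|_2^2\le4V/M^2$.

For $\|\bm x\|_\infty\le M/8$, apply Lemma~\ref{lem:prod} with $r_j=\beta_jx_j$ and $\vartheta=\|\bm x\|_\infty/M$. It shows that $\Psi$ differs from the quadratic Taylor polynomial of $\prod_jF_j$ at $\bm x=\bm0$ by at most
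\[
 C\{e^{-cV}|\bm v^\top\bm x|^3+\|\bm x\|_\infty^3/M^3+n^{-6}\}.
\]
The same bound holds for larger $\bm x$. Indeed, $|\Psi|\le1$, and the bounds of the lemma at $t=0$ extend to all $\bm x$ by homogeneity. The quadratic polynomial has the same expectation under both laws of $\bm x$. Under both laws, $\E\|\bm x\|_\infty^3\le CL^3$ and $\E|\bm v^\top\bm x|^3\le C\bar\lambda^{3/2}\|\bm v\|_2^3$. The $n$ replacements therefore cost at most
\[
 CnL^3/M^3+Cn^{-3}\le CL^{9/2}h^{-6}n^{-1/2}.
\]

\emph{Step 2: Gaussian observations.}
Condition on $\bm Z=\bm S_n$, and assume $\|\bm Z\|_\infty\le4\sqrt L$ at a cost of $O(n^{-4})$. Now put $\alpha_j=\E(F_j\mid\bm Z)$ and $r_j=F_j-\alpha_j$. By \eqref{eq:RB} and \eqref{eq:consG}, $|\alpha_j|\le1$ and
\[
 \prod_j\alpha_j=\E\Bigl\{\prod_jf_j(\widetilde Z_j)\Bigm|\bm Z\Bigr\}+O(n^{-6}).
\]
The residuals about the sample mean are independent of $\bm Z$. By Gaussian and chi-square tail bounds, all columns are $\eta_n$-regular outside an event of conditional probability $e^{-cn^{1/3}}$. Directly from \eqref{eq:kernel}, $\E(|F_j|^4\mid\bm Z)\le n^{CD}$. Since $D\le n^{1/9}$, the exceptional event contributes $O(e^{-cn^{1/3}})$ to the first two conditional moments of each $r_j$.

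On the regular event, let $\vartheta=C_1\eta_n$ and $\varphi=\phi_{b_j}(\cdot-Z_j)$. By \eqref{eq:rel} and \eqref{eq:mass}, the functions $\varphi\pm(\kappa_j-\varphi)/\vartheta$ are at least $-e^{-10L}/\vartheta$ on $J$, and their integrals over $J$ are at most $1+2e^{-10L}/\vartheta$. Their $L^1(J)$ norms are thus at most $1+\iota/\vartheta$. Integrating against $f_j$ and using \eqref{eq:consG} gives
\[
 |\alpha_j\pm r_j/\vartheta|\le\frac{1+C\iota/\vartheta}{1+e^{-7L}}\le1 .
\]
Apply Lemma~\ref{lem:prod} with $l=2$. The linear term $P'(0)$ has conditional mean zero, so
\[
 \Bigl|\E(\Psi\mid\bm Z)-\prod_j\alpha_j\Bigr|
 \le Ce^{-cV}\Bigl\{\E\Bigl(\Bigl|\sum_{j\in I}r_j/\alpha_j\Bigr|^2\Bigm|\bm Z\Bigr)+\vartheta^2\Bigr\}+Cn^{-6}.
\]
Given $\bm Z$, the variable $r_j$ is a centered function of the $j$th column of residuals. After an orthogonal transformation of the observation index, the residuals are $n-1$ independent $N(\bm0,\Sig)$ vectors. Expand each $r_j$ in normalized Hermite polynomials of its column. Polynomials with different multi-indices are uncorrelated across columns. Those with a common multi-index of degree $l\ge1$ have covariance matrix $(\Sigma_{jj'}^{\,l})_{j,j'}$, whose norm is at most $\bar\lambda$ by Schur's inequality for Hadamard products. Therefore
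\[
 \E\Bigl(\Bigl|\sum_{j\in I}r_j/\alpha_j\Bigr|^2\Bigm|\bm Z\Bigr)
 \le4\bar\lambda\sum_j\E(|r_j|^2\mid\bm Z)\le C\vartheta^2V+Cn^{-6}.
\]
Step 2 thus costs $O(\eta_n^2)=O(\Delta_n^4/L^7)$. Together with Step 1, this proves \eqref{eq:product}.

\emph{Step 3: additive statistics.}
Setting $g_j=0$ outside $J$ changes each sum with probability $O(1/n)$. We may therefore assume $|g_j|\le(nd)^a$ everywhere. By \eqref{eq:product} with $f_j=e^{\ii\omega g_j}$, the characteristic functions of the two sums differ by at most
\[
 \min\{C\Delta_n^3/L,\ 2|\omega|d(nd)^a\}.
\]
For integer-valued $g_j$, identity \eqref{eq:dirichlet} bounds the Kolmogorov distance by a constant times the integral of this expression against $d\omega/\omega$ over $[0,\pi]$. That integral is $O(\Delta_n^3)$.

In the remaining case, round each $g_j$ to a multiple of $(nd)^{-a-1}$ and apply the integer case with $2a+2$ in place of $a$. Rounding moves each sum by at most $n^{-1}(nd)^{-a}$. By the density bound, this adds $O(1/n)$ to the error, which proves \eqref{eq:additive}.
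\end{proof}

\end{document}
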